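\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\defect}{\mathfrak d_\alpha}
\newcommand{\Var}{\operatorname{Var}}

\title[A short proof of stability for particle MFVI]{A Short Proof of the Stability of Finite-Batch Particle Mean-Field Variational Inference}
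\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the stability theorem of Nguyen and Vu for
finite-batch particle mean-field variational inference with a smooth, possibly
nonconvex potential. Tag one particle at random in each coordinate. After one
step of the algorithm, the mean-square error of the tagged vector equals that
of an ordinary unadjusted Langevin step, with one orthogonal component
discounted by the batch size. This identity replaces the separate analyses of
the projected drift and the batch noise. The theorem follows for the same
coupling, accumulated curvature defects, and step sizes, with smaller constants
and one fewer error term.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given a target density
\[
p(x)=Z^{-1}e^{-V(x)},\qquad x\in\R^m,
\]
mean-field variational inference (MFVI) looks for a product law closest to $p$
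in relative entropy; see \cite{BKM}. The particle algorithm PAVI of Du et al.\
\cite{DWZZ} represents each marginal by $N$ particles. It moves them by
Langevin steps of size $h$, with a drift estimated from a batch of $B$ samples.
For strongly convex $V$, Du et al.\ bounded the error by comparing the
particles with an array of stationary diffusions.

Nguyen and Vu \cite{NV} dispensed with convexity. They assume
$\|\nabla^2V\|_{\mathrm{op}}\le L$ and, for $\alpha>0$, work with the curvature
defect
\[
\defect(x,y)=\bigl[\alpha|x-y|^2-\langle\nabla V(x)-\nabla V(y),x-y\rangle\bigr]_+ .
\]
Expanding the square shows that the gradient step $T_h(x)=x-h\nabla V(x)$ obeys
\begin{equation}\label{eq:euler}
|T_h(x)-T_h(y)|^2\le(1-2\alpha h+L^2h^2)|x-y|^2+2h\,\defect(x,y).
\end{equation}
Their main theorem \cite[Theorem~7.1]{NV} controls PAVI through the mean
defects $\Delta_k$ of a specific coupling with the stationary array.

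We reprove that theorem with slightly better bounds. If $q^\star$ solves the
mean-field Gibbs equations and $q_{X_n}$ is the output after $n$ steps, then
Theorem~\ref{thm:main} gives, for every step size allowed in \cite{NV},
\begin{equation}\label{eq:main-W2}
\begin{aligned}
\bigl(\E\cW^2(q_{X_n},q^\star)\bigr)^{1/2}
&\le\rho^{n/2}\bigl(\E\cW^2(q_{X_0},q^\star)\bigr)^{1/2}
+\Bigl(3h\sum_{k=0}^{n-1}\rho^{n-1-k}\Delta_k\Bigr)^{1/2}\\
&\quad+\Bigl(2+\frac{\sqrt{24}\,\kappa}{\alpha}\Bigr)\varepsilon_N
+\sqrt{\frac{8h\Gamma_\star}{\alpha B}}+\frac L\alpha\sqrt{24mh}.
\end{aligned}
\end{equation}
Here $\rho=1-\alpha h/4$ and $\Gamma_\star=\int|\nabla V|^2\dd q^\star$, while
$\varepsilon_N$ is the error of $N$ exact samples from each marginal and
$\kappa$ bounds the interaction between coordinates.

The proof in \cite{NV}, the only one we know, passes through two auxiliary
updates and splits the one-step error into four terms, each with its own lemma.
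We instead pick one particle at random in each coordinate, which gives a single
random vector $x\in\R^m$. Let $e$ be the error of an ordinary Langevin step
from $x$, taken with the full gradient $\nabla V$. Seen from any one
coordinate, the remaining coordinates of $x$ are distributed like a batch
sample. As a result, the mean-square error of the PAVI step is \emph{exactly}
\[
\|Pe\|^2+\frac1B\|(I-P)e\|^2
\]
for an orthogonal projection $P$ of $L^2$. We can then apply
\eqref{eq:euler} to $e$ directly. What remains is one residual, which involves
only the stationary array.

Several ingredients come from earlier work. The coupling is that of \cite{NV},
building on \cite{DWZZ}; it is part of the statement to be proved. Lacker
\cite{L} interpreted the continuum mean-field drift as an $L^2$ projection, and
the conditional Jensen step in \cite[Lemma~6.5]{NV} amounts to $\|P\|\le1$.
Separating the bias and variance of an inexact gradient is standard for
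Langevin algorithms \cite{DK}. Our observation is that one projection describes
both the empirical drift and the batch noise. The discretization error is
handled by a time-reversal argument familiar from the theory of reversible
processes \cite{DFGW,LZ}.

Sections~\ref{sec:mfvi} and~\ref{sec:pavi} describe the variational problem,
the algorithm, and the coupling. Section~\ref{sec:step} proves the identity and
the one-step estimate, and Section~\ref{sec:main} deduces the stability bounds.
Section~\ref{sec:discussion} compares the two proofs.

\section{MFVI and Gibbs laws}\label{sec:mfvi}

We write $|\cdot|$ for the Euclidean norm and $\|\zeta\|=(\E|\zeta|^2)^{1/2}$
for the $L^2$ norm of a random vector. The space $\cP_2$ of laws with finite
second moment carries the quadratic Wasserstein distance $\cW$. We put
$[N]=\{1,\dots,N\}$, and $z[i\leftarrow t]$ is the vector $z$ with $t$ in place
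of $z_i$. An \emph{MFVI minimizer} minimizes $\KL(q\|p)$ among absolutely
continuous product laws $q$. A number $\alpha>0$ is fixed, and the following
hypothesis is always in force.

\begin{assumption}\label{ass:smooth}
$V\in C^2(\R^m)$ and $\|\nabla^2V\|_{\mathrm{op}}\le L$ on $\R^m$, where $L>0$.
\end{assumption}

For a product law $q^\star=\bigotimes_iq^{\star,i}\in\cP_2(\R^m)$, let
\[
f_i(t)=\int V(z[i\leftarrow t])\,q^\star(\mathrm dz),
\qquad
b(y)=\bigl(f_i'(y_i)\bigr)_{i\in[m]}.
\]
Differentiation under the integral gives $f_i\in C^2(\R)$ and $|f_i''|\le L$.
Thus $b$ is $L$-Lipschitz, and
\begin{equation}\label{eq:F}
b(y)=\int F_y\dd q^\star,
\qquad\text{where}\quad
F_y(z)=\bigl(\partial_iV(z[i\leftarrow y_i])\bigr)_{i\in[m]}.
\end{equation}
The sensitivity constant of \cite{NV} is
$\kappa=\sup_{y,z}\|DF_y(z)\|_{\mathrm{op}}$, so every $F_y$ is
$\kappa$-Lipschitz.

\begin{definition}
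A product law $q^\star\in\cP_2(\R^m)$ is a Gibbs law if
$q^{\star,i}(\mathrm dt)\propto e^{-f_i(t)}\dd t$ for all $i$.
\end{definition}

The main theorem concerns an arbitrary Gibbs law. The next lemma is the usual
optimality condition (compare \cite[Section~3]{NV}), and is needed only to
specialize the theorem to minimizers.

\begin{lemma}\label{lem:gibbs}
If $\defect\le\beta$ everywhere, then $V(x)\ge\alpha|x|^2/4-C$ for some finite
$C$, and every MFVI minimizer is a Gibbs law.
\end{lemma}

\begin{proof}
For large $|x|$ we have
$\langle\nabla V(x),x\rangle\ge\alpha|x|^2-|\nabla V(0)||x|-\beta\ge\alpha|x|^2/2$.
Integration along rays gives the lower bound. A minimizer $q^\star$ has finite
objective because the standard Gaussian does. The entropy inequality
$\int\phi\dd q^\star\le\KL(q^\star\|p)+\log\int e^\phi\dd p$, with
$\phi=\alpha|x|^2/8$, then shows that $q^\star\in\cP_2$.

Since $f_i(t)\ge\alpha t^2/4-C$, there is a law $\nu\propto e^{-f_i}$ in
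$\cP_2(\R)$. For densities in $\cP_2$, the integral $\int q\log q$ lies in
$(-\infty,\infty]$ and is additive over products. Replacing $q^{\star,i}$ by a
density $\mu\in\cP_2(\R)$ therefore gives the objective
\[
\int\mu\log\mu+\int f_i\dd\mu+c=\KL(\mu\|\nu)+c'.
\]
The constants do not depend on $\mu$, and the choice $\mu=q^{\star,i}$ shows
that they are finite. Minimality forces $q^{\star,i}=\nu$.
\end{proof}

\section{Finite-batch PAVI and the stationary array}\label{sec:pavi}

An array $A\in\R^{m\times N}$ has the product empirical law
$q_A=\bigotimes_i\frac1N\sum_j\delta_{A^{i,j}}$. Let $X_0$ be a
square-integrable random array and let $W^{i,j}$ be independent standard
Brownian motions. At step $n$, PAVI draws $z_n^1,\dots,z_n^B$ independently
from $q_{X_n}$, using fresh uniform indices in each row, and sets
\begin{equation}\label{eq:pavi}
X_{n+1}^{i,j}=X_n^{i,j}-\frac hB\sum_{\ell=1}^B
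\partial_iV\bigl(z_n^\ell[i\leftarrow X_n^{i,j}]\bigr)
+\sqrt2\bigl(W_{(n+1)h}^{i,j}-W_{nh}^{i,j}\bigr).
\end{equation}
Every $X_n$ is square-integrable, as $\nabla V$ grows at most linearly.

Fix a Gibbs law $q^\star$. Let $Y_0$ have independent entries
$Y_0^{i,j}\sim q^{\star,i}$, and put
$\varepsilon_N^2=\E\cW^2(q_{Y_0},q^\star)$. We take $X_0$, $Y_0$, $W$, and the
batch indices to be independent. At time $nh$, sort row $i$ of both arrays,
breaking ties by label, and let $X_n^{i,\pi_{n,i}(j)}$ be the entry with the
same rank as $Y_{nh}^{i,j}$. Matched entries share their noise during the next
step:
\begin{equation}\label{eq:Y}
\mathrm dY_t^{i,j}=-f_i'(Y_t^{i,j})\dd t+\sqrt2\dd W_t^{i,\pi_{n,i}(j)},
\qquad nh\le t\le(n+1)h.
\end{equation}

We use one classical fact about diffusions \cite[Section~2.2]{R}. Suppose that
$f\in C^2(\R)$, $f''$ is bounded, and $e^{-f}$ is integrable. Then the strong
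solution of $\mathrm d\xi_t=-f'(\xi_t)\dd t+\sqrt2\dd W_t$ with initial law
proportional to $e^{-f}$ is stationary and reversible: $(\xi_s)_{s\le t}$ and
$(\xi_{t-s})_{s\le t}$ have the same law. The Brownian increments after time
$nh$ are i.i.d.\ and independent of the past, and they remain so under a
relabeling determined by the past. By induction on $n$, the entries of $Y$ are
therefore independent stationary reversible diffusions on each interval
$[nh,(n+1)h]$.

Sorting is optimal on the line, and the quadratic cost is a sum over
coordinates. Hence
\[
\gamma_n=\bigotimes_{i=1}^m\frac1N\sum_{j=1}^N
\delta_{(X_n^{i,\pi_{n,i}(j)},\,Y_{nh}^{i,j})},
\]
read as a law on $\R^m\times\R^m$, is an optimal coupling of $q_{X_n}$ and
$q_{Y_{nh}}$. Define
\[
\cE_n=\E\cW^2(q_{X_n},q_{Y_{nh}}),
\qquad
\Delta_n=\E\int\defect\dd\gamma_n .
\]
These are the quantities of \cite[Section~6]{NV}. The matchings there are
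$\pi_{n,i}^{-1}$, and each pair of shuffled columns used there to define
$\Delta_n$ has conditional law $\gamma_n$.

\section{Tagged particles and the one-step estimate}\label{sec:step}

\subsection{The projection identity}

Fix $n$, and let $J=(J_1,\dots,J_m)$ be uniform on $[N]^m$ and independent of
everything above. In row $i$, tag entry $J_i$ of $Y$ together with its partner:
\[
(y_t)_i=Y_{nh+t}^{i,J_i}\quad(0\le t\le h),\qquad
x_i=X_n^{i,\pi_{n,i}(J_i)},\qquad
x_i^+=X_{n+1}^{i,\pi_{n,i}(J_i)}.
\]
Write $y=y_0$. Given the arrays, $(x,y)$ has law $\gamma_n$, and $(x^+,y_h)$
couples $q_{X_{n+1}}$ with $q_{Y_{(n+1)h}}$. Thus
\begin{equation}\label{eq:dictionary}
\|x-y\|^2=\cE_n,\qquad \E\,\defect(x,y)=\Delta_n,\qquad
\cE_{n+1}\le\|x^+-y_h\|^2.
\end{equation}
Because $J$ is independent of $Y$, the process $(y_t)$ is stationary and
reversible with law $q^\star$. It satisfies
\begin{equation}\label{eq:y}
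y_t-y+\int_0^tb(y_s)\dd s=\sqrt2\,w_t,
\end{equation}
where $w$ is the standard Brownian motion in $\R^m$ formed by the noises of the
tagged pairs.

Let $\cG$ be generated by $X_n$, $Y_{nh}$, and the Brownian increments on
$[nh,(n+1)h]$. For a square-integrable random vector $\zeta$ in $\R^m$, set
\[
(P\zeta)_i=\E[\zeta_i\mid\cG,J_i],\qquad i\in[m].
\]
Being a conditional expectation in each coordinate, $P$ is an orthogonal
projection. It fixes $x$, $w_h$, $y_t$, and $b(y_t)$.

The PAVI error can now be read off from that of an ordinary Langevin step.

\begin{lemma}\label{lem:identity}
Let $e=T_h(x)+\sqrt2\,w_h-y_h$. Then
\[
\|x^+-y_h\|^2=\|Pe\|^2+\frac1B\|(I-P)e\|^2.
\]
\end{lemma}

\begin{proof}
Condition on $(\cG,J_i)$. This fixes the $i$-th coordinates of $x$, $w_h$, and
$y_h$. The other coordinates of $x$ are independent uniform draws from the
other rows of $X_n$, just like those of a batch point. By \eqref{eq:pavi},
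$(x^+-y_h)_i$ is then the average of $B$ independent variables, each
distributed as $e_i$. Its conditional second moment is
$(Pe)_i^2+B^{-1}\Var(e_i\mid\cG,J_i)$. Take expectations and sum over $i$.
\end{proof}

\subsection{The stationary residual}

By \eqref{eq:y},
\begin{equation}\label{eq:split}
e=u-hr,\qquad u=T_h(x)-T_h(y),\qquad r=\nabla V(y)-\frac1h\int_0^hb(y_t)\dd t.
\end{equation}
Inequality \eqref{eq:euler} controls $u$, and the residual $r$ is small after
projection.

\begin{lemma}\label{lem:residual}
$\|Pr\|\le\kappa\varepsilon_N+L\sqrt{mh}$.
\end{lemma}

\begin{proof}
We have $P\nabla V(y)=\int F_y\dd q_{Y_{nh}}$, so \eqref{eq:F} gives
\[
Pr=\int F_y\dd(q_{Y_{nh}}-q^\star)+\frac1h\int_0^h\bigl(b(y)-b(y_t)\bigr)\dd t.
\]
Since $F_y$ is $\kappa$-Lipschitz, the first term has length at most
$\kappa\cW(q_{Y_{nh}},q^\star)$, and hence $L^2$ norm at most
$\kappa\varepsilon_N$. In \eqref{eq:y}, reversing time on $[0,t]$ changes the
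sign of $y_t-y$ and preserves the integral. These two vectors are therefore
orthogonal in $L^2$, and $\|y_t-y\|^2\le2\|w_t\|^2=2mt$. So the second term has
squared norm at most $h^{-1}\int_0^h2mL^2t\dd t=mL^2h$.
\end{proof}

\subsection{The recursion}

We use the same step sizes as \cite{NV}, namely
\begin{equation}\label{eq:step}
0<h\le\min\Bigl\{\frac{\alpha}{L^2},\frac{\alpha B}{8L^2},\frac1\alpha\Bigr\},
\end{equation}
and put
\begin{equation}\label{eq:R}
\rho=1-\frac{\alpha h}4,\qquad
R=\frac{6h}{\alpha}\bigl(\kappa^2\varepsilon_N^2+mL^2h\bigr)+\frac{2h^2}{B}\Gamma_\star .
\end{equation}

\begin{proposition}\label{prop:recursion}
Under \eqref{eq:step}, $\cE_{n+1}\le\rho\,\cE_n+3h\Delta_n+R$.
\end{proposition}

\begin{proof}
By \eqref{eq:euler}, \eqref{eq:dictionary}, and $L^2h\le\alpha$, we have
$\|u\|^2\le(1-\alpha h)\cE_n+2h\Delta_n$. Young's inequality,
Lemma~\ref{lem:residual}, and $\alpha h\le1$ give
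\begin{equation}\label{eq:young}
\begin{aligned}
\|Pe\|^2&\le\Bigl(1+\frac{\alpha h}2\Bigr)\|Pu\|^2+\Bigl(1+\frac2{\alpha h}\Bigr)h^2\|Pr\|^2\\
&\le\Bigl(1-\frac{\alpha h}2\Bigr)\cE_n+3h\Delta_n
+\frac{6h}\alpha\bigl(\kappa^2\varepsilon_N^2+mL^2h\bigr).
\end{aligned}
\end{equation}
Next, $(I-P)e=-h(I-P)\nabla V(x)$ and
$\|\nabla V(x)\|\le L\|x-y\|+\|\nabla V(y)\|$ with $y\sim q^\star$. Hence
\[
\frac1B\|(I-P)e\|^2\le\frac{2h^2}B\bigl(L^2\cE_n+\Gamma_\star\bigr)
\le\frac{\alpha h}4\cE_n+\frac{2h^2}B\Gamma_\star .
\]
By \eqref{eq:dictionary} and Lemma~\ref{lem:identity}, the sum of the two
bounds dominates $\cE_{n+1}$.
\end{proof}

\section{Stability bounds}\label{sec:main}

It remains to iterate the recursion.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:smooth} and \eqref{eq:step} hold, let $X_0$ be
square-integrable, and let $q^\star$ be a Gibbs law. With $\rho$ and $R$ as in
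\eqref{eq:R}, for all $n\ge1$ we have
\begin{equation}\label{eq:main}
\cE_n\le\rho^n\cE_0+3h\sum_{k=0}^{n-1}\rho^{n-1-k}\Delta_k+\frac{1-\rho^n}{1-\rho}R,
\end{equation}
and the Wasserstein bound \eqref{eq:main-W2} holds.
\end{theorem}

\begin{proof}
Induction on Proposition~\ref{prop:recursion} gives \eqref{eq:main}. Take
square roots term by term, noting that
\[
\frac R{1-\rho}=\frac{24\kappa^2\varepsilon_N^2}{\alpha^2}
+\frac{24mL^2h}{\alpha^2}+\frac{8h\Gamma_\star}{\alpha B}.
\]
Since $Y_{kh}$ has the law of $Y_0$, the triangle inequalities for $\cW$ and
$L^2$ show that $\sqrt{\cE_k}$ and $(\E\cW^2(q_{X_k},q^\star))^{1/2}$ differ by
at most $\varepsilon_N$. Using this at $k=0$ and $k=n$ yields
\eqref{eq:main-W2}.
\end{proof}

A bounded defect gives an estimate for every minimizer.

\begin{corollary}\label{cor:uniform}
Let Assumption~\ref{ass:smooth} and \eqref{eq:step} hold, let $X_0$ be
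square-integrable, and suppose that $\defect\le\beta$ everywhere. Then every
MFVI minimizer $q^\star$ satisfies \eqref{eq:main-W2} with
$\sqrt{12\beta/\alpha}$ in place of the term containing the $\Delta_k$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies by Lemma~\ref{lem:gibbs}. Moreover
$\Delta_k\le\beta$ and $3h\beta/(1-\rho)=12\beta/\alpha$.
\end{proof}

These statements contain those of Nguyen and Vu.

\begin{remark}
Theorem~7.1 of \cite{NV} asserts \eqref{eq:main} for Gibbs laws with a sixth
moment, with $R$ replaced by the larger number
\[
\frac{10h\kappa^2}\alpha\varepsilon_N^2+\frac{2h^2}B\Gamma_\star
+\frac{20L^2h^2}\alpha(h\Gamma_\star+m).
\]
Its Wasserstein form and \cite[Corollary~7.3]{NV} have $\sqrt{40}\,\kappa$ and
$80h(h\Gamma_\star+m)$ where \eqref{eq:main-W2} has $\sqrt{24}\,\kappa$ and
$24mh$. All other terms agree. Appendix~\ref{app:constants} bounds $\kappa$,
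$\Gamma_\star$, and $\varepsilon_N$ by the model parameters when
$\defect\le\beta$.
\end{remark}

The tagged particles also give two refinements, neither of which is needed
above. The first eliminates $\kappa$.

\begin{remark}\label{rem:kappa}
In Lemma~\ref{lem:residual}, and hence in all the bounds derived from it,
$\kappa\varepsilon_N$ may be replaced by $\sqrt{\Gamma_\star/N}$. We use
Hoeffding's device of averaging over disjoint blocks \cite[Section~5]{H}. Fix
$i$. For $s\in[N]$, form $y^{(s)}$ like $y$ but with label $J_k+s$ modulo $N$
in every row $k\ne i$, and put $\zeta_s=\partial_iV(y^{(s)})-f_i'(y_i)$. Given
$(\cG,J_i)$, each $\zeta_s$ has mean $(P\nabla V(y)-b(y))_i$. Given $(J,y_i)$,
the $\zeta_s$ are centered by \eqref{eq:F}, and they are independent because
they use disjoint entries of the other rows. Jensen's inequality gives
\[
\E\bigl(P\nabla V(y)-b(y)\bigr)_i^2
\le\E\Bigl(\frac1N\sum_s\zeta_s\Bigr)^2
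=\frac1N\E\Var\bigl(\partial_iV(y)\mid y_i\bigr)
\le\frac1N\int(\partial_iV)^2\dd q^\star .
\]
Summing over $i$ bounds the first term of $Pr$ as claimed.
\end{remark}

The second improves the contraction rate for every batch size except one.

\begin{remark}\label{rem:batch}
If $B\ge2$, Proposition~\ref{prop:recursion} holds with $\rho=1-\alpha h/2$
and without the condition $h\le\alpha B/(8L^2)$. Indeed, \eqref{eq:split} gives
$(I-P)e=(I-P)(u-h\nabla V(y))$, so
\[
\frac1B\|(I-P)e\|^2\le\|(I-P)u\|^2+\frac{2h^2}B\Gamma_\star .
\]
Add this to the first line of \eqref{eq:young} and use
$\|Pu\|^2+\|(I-P)u\|^2=\|u\|^2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The argument of \cite[Section~6]{NV} compares PAVI with a full-drift update,
compares that update with an empirical Euler step of the stationary array, and
compares the latter with the diffusion. Lemma~\ref{lem:identity} makes both
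intermediate updates unnecessary. It takes the place of the row-shuffling
comparison \cite[Lemma~6.5]{NV} and of the variance and orthogonality estimates
for the batch \cite[Lemma~6.4]{NV}. Because it is an equality, it also shows
that the contraction and the batch noise use complementary parts of $u$, which
is the source of Remark~\ref{rem:batch}.

Time reversal replaces the drift moment estimate in \cite[Lemma~6.6]{NV} and
removes $h\Gamma_\star$ from the discretization error. The Lipschitz bound that
produces $\kappa\varepsilon_N$, the use of Young's inequality, and the final
summation are common to both proofs.

We have not tried to improve the order $\sqrt h$ of the discretization error.
For the ordinary Langevin algorithm with a strongly convex potential, Pedrotti
and Whalley \cite{PW} obtain order $h$ from Hessian bounds alone, by a finer
decomposition of the local error.

\appendix

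\section{Explicit constants under a uniform defect}\label{app:constants}

For completeness we derive the parameter bounds of \cite{NV}, by essentially
the argument given there. They are not used in Theorem~\ref{thm:main}.

\begin{lemma}
If $\defect\le\beta$ and $q^\star$ is a Gibbs law, then, with $C$ universal,
\[
\kappa\le\sqrt m\,L,\qquad
\Gamma_\star\le\frac{mL^2(1+\beta)}\alpha,\qquad
\varepsilon_N^2\le\frac{Cm}{\alpha\sqrt N}\bigl((1+\beta)(3+\beta)(5+\beta)\bigr)^{1/3}.
\]
\end{lemma}

\begin{proof}
Each of the $m$ rows of $DF_y$ is a row of a Hessian of $V$ with one entry set
to zero, and so has length at most $L$. This bounds $\kappa$.

By Lemma~\ref{lem:gibbs}, $e^{-f_i}$ has Gaussian decay and $f_i$ has a
minimizer $a_i$. Averaging the defect bound for $z[i\leftarrow t]$ and
$z[i\leftarrow a_i]$ over $z\sim q^\star$ gives
$(t-a_i)f_i'(t)\ge\alpha(t-a_i)^2-\beta$. Multiply by
$(t-a_i)^{2k-2}e^{-f_i(t)}$ and integrate by parts. The moments
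$M_k=\int(t-a_i)^{2k}\dd q^{\star,i}$ then satisfy
\[
\alpha M_k\le(2k-1+\beta)M_{k-1},\qquad k\ge1.
\]
As $\int\partial_iV\dd q^\star=\int f_i'\dd q^{\star,i}=0$, we have
$\Gamma_\star\le\int|\nabla V-\nabla V(a)|^2\dd q^\star\le mL^2(1+\beta)/\alpha$,
where $a=(a_1,\dots,a_m)$.

Finally, by \cite[Theorem~1]{FG}, the empirical measure $\mu_N$ of $N$
independent samples from a law $\mu$ on $\R$ satisfies
$\E\cW^2(\mu_N,\mu)\le CN^{-1/2}(\int|t-c|^6\dd\mu)^{1/3}$ for every $c\in\R$.
Apply this to each row with $c=a_i$, use the bound on $M_3$, and take the
product of the optimal row couplings.
\end{proof}

\end{document}
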